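\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{{\upshape(\roman{enumi})}}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{{\mathsf{T}}}
\newcommand{\mart}[1]{\|#1\|_{\mathrm{mart}}}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{sg}}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }

\title{Invisible Demand Dispatch:\\ Grid Services from Loads Whose Statistics Do Not Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
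\maketitle

\begin{abstract}
In demand dispatch, many loads bias their randomized decisions so that aggregate power follows a reference signal. Existing designs keep the effect on each consumer small. This paper shows that the statistical effect can be zero. A policy is called \emph{invisible} if the whole trajectory of each load has exactly the probability law that it has without control. Two invisible real-time designs are constructed, for a random reference of known law and finite-state Markov loads that satisfy a rank condition. Exogenous randomness is allowed.
\begin{enumerate}
\item The \emph{Random Delay Design} achieves exact mean-field tracking of any reference whose martingale increments are summable, with sum below an explicit threshold. This includes small multiples of any zero-mean function of an ergodic finite Markov chain.
\item The \emph{Self-Filtering Design} attains capacity for stationary Gaussian references, in the limit of small variance. The relative mean-field error vanishes if the amplitude spectrum of the reference stays a fixed margin below a curve $\Gamma$ computed from the nominal model. No invisible policy can go beyond $\Gamma$, even with centralized control and foresight of the reference. For identical loads without exogenous randomness, $\Gamma^2$ is the power spectral density of one uncontrolled load.
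\end{enumerate}
If the reference is known in advance, then under the same rank condition some positive multiple of it can be tracked invisibly if and only if it is bounded and subgaussian.
\end{abstract}

\section{Introduction}

Refrigerators, water heaters and pool pumps can shift their consumption in time, so a large collection of them can supply balancing reserves to a power grid. Their owners must be persuaded that they give up nothing in exchange. This paper asks how much service is available when that promise is taken literally.

\subsection{Demand dispatch and quality of service}
\label{s:qos}

In the architecture of Bu\v{s}i\'c and Meyn \cite{BM}, a balancing authority (BA) broadcasts a scalar $\zeta_t$, and each load replaces its nominal transition matrix $P_0$ by a matrix $P_{\zeta_t}$. The aim is to serve the grid with no impact on quality of service (QoS). What is obtained is a trade-off. The Individual Perspective Design (IPD) of \cite{BM} weighs service against a relative entropy cost, and the variance of a QoS metric typically changes at second order in the amplitude of the reference \cite{CBM}.

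It may seem that some such cost is unavoidable, since the aggregate cannot move unless the individuals do. A small example shows otherwise. Suppose that the nominal power deviation of a load is a sequence of independent fair signs. Let the reference be
\[
r_t=\tfrac12(w_t+w_{t-1}),
\]
where $w$ is another sequence of fair signs. The designs of \cite{BM} track this signal by giving each load a coin with mean $r_t$ at time $t$. Consecutive decisions then have correlation $1/4$, and the variance of the energy used over a long window rises by 50\%. Suppose instead that half of the loads copy $w_t$ and the other half copy $w_{t-1}$. The average is again $r_t$, and every load sees a sequence of independent fair signs.

The second policy changes only the dependence \emph{between} loads. No statistical test that a consumer applies to her own appliance can reveal that it is being controlled. The question is how far this extends to loads with dynamics, and to realistic references.

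\subsection{Mean-field model}

Let $X^i_t$ be the state of the $i$th of $N$ loads, and let $\tU(X^i_t)$ be its power consumption less the nominal mean. The reference $r$ is a stochastic process, as in \cite{CBM,CBMerg}, and $\cG$ denotes the $\sigma$-field generated by everything that the BA broadcasts. The average power deviation and its mean-field counterpart are
\begin{equation}
y^N_t=\frac1N\sum_{i=1}^N\tU(X^i_t),\qquad y_t=\E[y^N_t\mid\cG].
\label{e:y}
\end{equation}
The BA wants $y_t=r_t$, which is a requirement on the law of $X^i$ \emph{given} $\cG$. The statistics experienced by the consumer are determined by the \emph{unconditional} law of $X^i$.

A policy is \emph{invisible} if each $X^i$ is, unconditionally, a stationary Markov chain with its nominal transition matrix. Every QoS metric computed from the trajectory then has its nominal distribution: temperature excursions, cycling, weekly energy, and any metric that the designer did not think of. Every almost sure property of the nominal chain, such as a hard constraint or the value of a long-run average, persists for almost every realization of the reference. The histogram across loads at a fixed time does move, as it must.

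\subsection{Contributions}

The positive results below assume that the law of the reference is known, and that the loads satisfy the rank condition (R) of Section~\ref{s:common}. This condition is verified in Section~\ref{s:ex} for the pool model of \cite{BM} and for a class of thermostatic loads with hard temperature limits.

\begin{enumerate}
\item \textit{Exact tracking with no change in QoS.} The example above extends to Markov loads with exogenous randomness, and to references with summable martingale increments. The permitted amplitude per load is explicit and independent of $N$, so that total service grows linearly with the population (Theorem~\ref{t:RDD}).

\item \textit{Capacity.} The main result, Theorem~\ref{t:cap}, identifies a curve $\Gamma(\theta)$ that limits invisible service at each frequency. For any stationary reference with spectral density $S_r$, every invisible policy has mean-square error at least
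\begin{equation}
\cE^*(r)=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl(\sqrt{S_r(\theta)}-\Gamma(\theta)\Bigr)_+^2\,d\theta .
\label{e:Estar}
\end{equation}
Conversely, a Gaussian reference with small variance $v$ and $\sqrt{S_r}\le(1-\delta)\Gamma$ can be tracked in real time, from a scalar broadcast, with mean-square error $O(v^2\log^4(1/v)+1/N)$. Small variance permits $\sqrt{S_r}$ to approach $\Gamma$ on a narrow band, so the curve is sharp at every frequency.

\item \textit{General references.} When the reference is known in advance, the signals that can be tracked invisibly are characterized up to a constant factor in amplitude (Theorem~\ref{t:sg}).
\end{enumerate}

\subsection{Prior work}

The randomized architecture originates in \cite{MBBCE}, and the separation of randomness into ``nature'' and ``nurture'' is taken from \cite{BM}. The closest work on QoS is by Chen, Bu\v{s}i\'c and Meyn \cite{CBM,CBMerg}. They expand the statistics of one load in the amplitude of the input, and add an opt-out rule to keep selected metrics within bounds. Spectral descriptions of capacity are proposed in \cite{BBM,CGB}, where the constraints come from tolerances on selected metrics. Here the tolerance is zero, for all metrics at once. Two devices are borrowed from this literature: an inverse filter at the load \cite{MBM}, and a local copy of the population model \cite{TTS}.

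Leaving a law unchanged is Cachin's definition of perfect steganographic security \cite{Cachin}. For Markov decision processes, covert control by a single agent is studied in \cite{SCGC,Sqrt}, and distribution-preserving communication through a randomized policy in \cite{CG}. The objective in these papers is a reward or a message, whereas here the conditional mean of a physical output is prescribed at each time. Subtracting the observer's own estimate from a signal, as in Section~\ref{s:SFD}, is the idea behind Schalkwijk--Kailath coding \cite{SK} and Kyle's model of insider trading \cite{Kyle}. The summability condition in Section~\ref{s:RDD} is an $L_\infty$ form of Hannan's \cite{Hannan}. Theorem~\ref{t:sg} relies on the theorems of Talagrand \cite{Tal} and Bednorz and Lata\l a \cite{BL}.

The designs and main results are presented in Section~\ref{s:design}, and the proofs in Section~\ref{s:analysis}. Section~\ref{s:ex} contains examples, and Section~\ref{s:conc} concludes.

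\section{Design}
\label{s:design}

\subsection{Assumptions and notation}

The loads belong to finitely many classes, with a fraction $\alpha_c>0$ in class $c$. The class index is dropped when one load is discussed. Its state space is a finite product $\X=\X_u\times\X_n$, and as in \cite{BM} its nominal transition matrix is
\[
P_0(x,x')=R_0(x,x_u')\,Q_0(x,x_n').
\]
The factor $R_0$ is a randomized decision rule, and the factor $Q_0$ models nature. It is assumed that $P_0$ is irreducible and aperiodic, with invariant pmf $\pi$ and adjoint $P_0^*(x,x')=\pi(x')P_0(x',x)/\pi(x)$. Power consumption is a function $\U$ on $\X$, and $\tU=\U-\pi(\U)$. Euclidean norm is denoted $|\cdot|$, and $j=\sqrt{-1}$.

\paragraph*{Policies}
The broadcast generates a filtration $\{\cG_t:t\in\mathbb Z\}$ to which $r$ is adapted, and $\cG=\bigvee_t\cG_t$. For one load, let $A_t$ be the $\X_u$-component of $X_t$, and put
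\[
\cF_t=\sigma(X_0,\dots,X_t),\qquad \cH_t=\cG\vee\cF_t,
\]
with $\cF_t$ trivial for $t<0$. A \emph{policy} is any joint law for the broadcast and the loads such that each load satisfies
\begin{equation}
\Prob\{X_t=(a,x_n')\mid\cH_{t-1}\}=R_t(a)\,Q_0(X_{t-1},x_n'),\qquad t\ge1,
\label{e:policy}
\end{equation}
for some $\cH_{t-1}$-measurable pmf $R_t$. This says only that nature can be neither changed nor foreseen. It holds for a central controller that observes every load and knows the future of $r$.

A policy is \emph{distributed} if each $X_0^i$ is independent of $\cG$, and the loads are conditionally independent given $\cG$. It is \emph{real-time} if, in addition, $A_t$ is drawn using only $\cG_t$, $\cF_{t-1}$ and private randomization. A distributed policy that may use all of $\cG$ is said to have \emph{preview}. For a distributed invisible policy, conditional independence gives
\begin{equation}
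\E(y^N_t-r_t)^2\le\E(y_t-r_t)^2+\sigma^2/N,\qquad \sigma^2=\sum_c\alpha_c\,\pi_c(\tU_c^2).
\label{e:finiteN}
\end{equation}

\subsection{Common structure of the designs}
\label{s:common}

A \emph{tilt} is a real function $s$ on $\{(x,a):R_0(x,a)>0\}$ satisfying $\sum_aR_0(x,a)s(x,a)=0$ for each $x$. Tilts form a Euclidean space, with squared norm $\sum_{x,a}\pi(x)R_0(x,a)s(x,a)^2$. Fix an orthonormal basis, of size $q$, and let $\nu(x,a)\in\R^q$ list the values of the basis functions. A tilt is identified with its coordinate vector, so that $s(x,a)=\nu(x,a)^\tr s$. By construction,
\begin{equation}
\sum_aR_0(x,a)\nu(x,a)=0,\qquad \sum_{x,a}\pi(x)R_0(x,a)\nu(x,a)\nu(x,a)^\tr=I .
\label{e:white}
\end{equation}
Write $\kappa=\max|\nu(x,a)|$ and $\nu_t=\nu(X_{t-1},A_t)$. Under an invisible policy, $\{\nu_t\}$ is a martingale difference sequence for $\{\cF_t\}$ with identity covariance. It is the white noise produced by the load's own decisions.

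Each function $f$ on $\X$ defines a tilt
\[
Df\,(x,a)=\sum_{x_n'}Q_0(x,x_n')f(a,x_n')-P_0f\,(x).
\]
The transfer function from decisions to power, with $z$ the unit delay, is
\begin{equation}
\Phi(z)=\sum_{k\ge0}\phi_kz^k,\qquad \phi_k=DP_0^k\tU\in\R^q .
\label{e:Phi}
\end{equation}
It is rational, and $\phi_k\to0$ geometrically. The \emph{capacity curve} of the population is
\begin{equation}
\Gamma(\theta)=\sum_c\alpha_c\,|\Phi_c(e^{j\theta})| .
\label{e:Gamma}
\end{equation}

\begin{proposition}
\label{t:rep}
Under any invisible policy, $\E[\tU(X_t)\mid\cG]=\E[W_t\mid\cG]$, where
\[
W_t=P_0^t\tU\,(X_0)+\sum_{k=0}^{t-1}\phi_k^\tr\nu_{t-k}.
\]
If the policy is also distributed, then
\begin{equation}
\E[\tU(X_t)\mid\cG]=\sum_{k=0}^{t-1}\phi_k^\tr\bar\nu_{t-k},\qquad\bar\nu_t=\E[\nu_t\mid\cG].
\label{e:rep}
\end{equation}
\end{proposition}

\begin{proof}
Let $f_k=P_0^k\tU$. Then $\tU(X_t)-f_t(X_0)$ is the sum over $s=1,\dots,t$ of the terms
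\[
f_k(X_s)-f_{k+1}(X_{s-1})=\phi_k^\tr\nu_s+\Bigl[f_k(X_s)-\sum_{x_n'}Q_0(X_{s-1},x_n')f_k(A_s,x_n')\Bigr],\qquad k=t-s.
\]
By \eqref{e:policy}, the bracket has zero mean given $\cH_{s-1}$ and $A_s$, and hence given $\cG$. For a distributed policy, $\E[f_t(X_0)\mid\cG]=\pi(f_t)=0$.
\end{proof}

Equation \eqref{e:rep} is exact; it is not a linearization. The proof also shows that $|\Phi(e^{j\theta})|^2$ is the part of the nominal power spectral density that is due to the load's decisions. The remainder comes from the brackets, and vanishes when $\X_n$ is a singleton.

The following rank condition is used for each class:
\begin{equation}
\text{the vector $\Phi(z)$ is nonzero for every $|z|\le1$.}
\tag{R}
\end{equation}
A design of \cite{BM} that applies the tilt $\zeta s+o(\zeta)$ has linearization $G^+(z)=\Phi(1/z)^\tr s$. Hence (R) holds as soon as one such design has no zeros in $1\le|z|\le\infty$. For IPD the tilt is $s=\Phi(1)$, so that $|\Phi(1)|^2$ is the DC gain of that design.

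\begin{proposition}
\label{t:inv}
If {\rm(R)} holds, there is a filter $\Psi(z)=\sum_{k\ge0}\psi_kz^k$, with $\psi_k\in\R^q$ and $\|\Psi\|_1=\sum_k|\psi_k|<\infty$, such that $\Phi^\tr\Psi=1$.

Conversely, suppose that for a single class some distributed invisible policy achieves $y_t=\varepsilon w_t$ for all $t\ge1$, where $\varepsilon\ne0$ and the $w_t$ are independent fair signs. Then {\rm(R)} holds.
\end{proposition}

Both designs have two steps.

\head{Step 1:} Filter the reference to obtain a target $m^c_t$ for each class, with $\sum_c\alpha_c\Phi_c^\tr m^c=r$.

\head{Step 2:} Tilt the decisions of each load so that $\bar\nu_t$ equals, or is close to, its target $m_t$, while the law of the load is unchanged.
\smallbreak

The difficulty is in Step~2. The target is correlated in time, while $\nu$ must remain white.

\subsection{Random delay}
\label{s:RDD}

Let $\Pi_sZ=\E[Z\mid\cG_s]-\E[Z\mid\cG_{s-1}]$. For an adapted scalar or vector process satisfying $m_t=\sum_{k\ge0}\Pi_{t-k}m_t$ for $t\ge1$, define
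\[
\mart m=\sum_{k\ge0}\beta_k,\qquad\beta_k=\sup_{t\ge1}\|\Pi_{t-k}m_t\|_\infty .
\]
For any other process set $\mart m=\infty$. This norm is finite in two standard cases:
\begin{enumerate}
\item $r_t=f(Y_t)$, where $Y$ is a stationary, irreducible and aperiodic finite Markov chain that is broadcast, and $\E f(Y_t)=0$. If $T$ is its transition matrix, then $\Pi_{t-k}r_t=T^kf(Y_{t-k})-T^{k+1}f(Y_{t-k-1})$.
\item $r_t=\sum_{k\ge0}g_kw_{t-k}$, where $w$ is a martingale difference sequence bounded by one and $\sum|g_k|<\infty$. Then $\mart r\le\sum|g_k|$.
\end{enumerate}

In the Random Delay Design (RDD), each load responds only to news of one particular age.

\head{RDD solution:} Let $\beta=\mart m$. The load draws a private delay $\Delta$ once, with $\Prob\{\Delta=k\}=\beta_k/\beta$, and forms
\[
u_t=(\beta/\beta_\Delta)\,\Pi_{t-\Delta}m_t .
\]
It starts from $X_0\sim\mu_0=\pi$. In state $X_{t-1}=x$ it takes decision $a$ with probability
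\begin{equation}
R_0(x,a)\Bigl[1+\frac{\pi(x)}{\mu_{t-1}(x)}\,u_t(x,a)\Bigr],
\label{e:RDD}
\end{equation}
where $\mu_t=\mu_{t-1}P_0+B_t$ and $B_t(x')=\sum_x\pi(x)P_0(x,x')u_t(x,x_u')$.
\smallbreak

The amplitude available from a load is
\[
\varepsilon=\frac1{\kappa(1+\tau)\|\Psi\|_1},\qquad\text{where}\quad\tau=\sum_{k\ge0}\max_x\sum_{x'}|(P_0^*)^k(x,x')-\pi(x')| .
\]

\begin{theorem}
\label{t:RDD}
Suppose that each class satisfies {\rm(R)}, and that $\mart r\le\bar\varepsilon:=\sum_c\alpha_c\varepsilon_c$. Then RDD, with targets $m^c_t=(\varepsilon_c/\bar\varepsilon)\sum_{k<t}\psi_{c,k}r_{t-k}$, is an invisible real-time policy. For every $t\ge1$,
\[
y_t=r_t\quad\text{a.s.},\qquad \E(y^N_t-r_t)^2\le\sigma^2/N .
\]
\end{theorem}

\subsection{Self-filtering}
\label{s:SFD}

RDD pays for each lag separately, which is wasteful when the reference has long memory. In the Self-Filtering Design (SFD), a load uses all lags at once, and removes whatever could be predicted from its own past.

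\head{SFD solution:} Let the target $m$ be a zero-mean Gaussian process, and let $\chi\colon\R^q\to\R^q$ be a smooth saturation, specified in Section~\ref{s:pfSFD}. Define
\begin{equation}
\eta_t=m_t+\sum_{k=1}^{t-1}K_{tk}\eta_k,\qquad K_{tk}=\E[m_t\eta_k^\tr].
\label{e:eta}
\end{equation}
The load starts from $X_0\sim\pi$, and uses
\begin{equation}
\begin{gathered}
R_t(a)=R_0(X_{t-1},a)\bigl[1+\nu(X_{t-1},a)^\tr\xi_t\bigr],\\
\xi_t=\chi(\eta_t)-\hat\eta_t,\qquad\hat\eta_t=\E[\chi(\eta_t)\mid\cF_{t-1}].
\end{gathered}
\label{e:SFD}
\end{equation}

The definition is recursive, since $\hat\eta_t$ is determined by the rules used before time $t$. Subtracting $\hat\eta_t$ makes the policy invisible, but it also removes part of the signal. The filter \eqref{e:eta} restores this part in advance.

Performance is measured by $\cE=\limsup_{n\to\infty}n^{-1}\sum_{t=1}^n\E(y^N_t-r_t)^2$. Spectral densities are normalized so that $\E r_t^2=(2\pi)^{-1}\int S_r$. Recall the definition of $\cE^*$ in \eqref{e:Estar}.

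\begin{theorem}
\label{t:cap}
Let $r$ be stationary, with zero mean and spectral density $S_r$.
\begin{enumerate}
\item For every $N$, every invisible policy satisfies $\cE\ge\cE^*(r)$.
\end{enumerate}
Suppose next that each class satisfies {\rm(R)}, and fix $\delta\in(0,1)$. There are constants $v_0>0$ and $C$, depending only on $\delta$, the nominal models and $\{\alpha_c\}$, such that the following hold whenever $r$ is Gaussian with $\E r_t^2\le v\le v_0$. Write $\cE_0=Cv^2\log^4(1/v)+\sigma^2/N$.
\begin{enumerate}
\setcounter{enumi}{1}
\item If $\sqrt{S_r}\le(1-\delta)\Gamma$ a.e., then SFD with suitable targets is an invisible real-time policy with $\cE\le\cE_0$. Only the scalar $r_t$ is broadcast.
\item For any $S_r$, there is an invisible policy with preview such that
\[
\sqrt{\cE}\le\sqrt{\cE^*(r)}+\delta\sqrt v+\sqrt{\cE_0}.
\]
\end{enumerate}
\end{theorem}

The theorem describes a threshold. Consider Gaussian references with variance $v\to0$, and populations with $Nv\to\infty$. If $\sqrt{S_r}\le(1-\delta)\Gamma$, the relative error $\cE/v$ can be driven to zero. If a fixed fraction of the variance lies at frequencies where $\sqrt{S_r}\ge(1+\delta)\Gamma$, it cannot. Centralized control and foresight of the reference do not move the threshold.

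Two features of \eqref{e:Gamma} deserve mention. Fluctuations caused by nature contribute nothing. And it is amplitudes that add across loads, not variances, so the capacity of the population in any band is of order $N$, although its uncontrolled fluctuations are of order $\sqrt N$.

\subsection{References known in advance}

For an arbitrary process $\{r_t:t\ge1\}$, let $\sg r$ be the least $s\in[0,\infty]$ such that $|r_t|\le s$ a.s.\ for all $t$, and
\[
\E\exp\Bigl(\sum_ta_tr_t\Bigr)\le\exp\Bigl(\frac{s^2}2\sum_ta_t^2\Bigr)
\]
for every finitely supported real sequence $a$.

\begin{theorem}
\label{t:sg}
Suppose that each class satisfies {\rm(R)}. There are constants $0<s_1\le s_2<\infty$, depending only on the nominal models and $\{\alpha_c\}$, such that:
\begin{enumerate}
\item If an invisible policy achieves $y_t=r_t$ for all $t\ge1$, then $\sg r\le s_2$.
\item If $\sg r\le s_1$, then an invisible policy with preview achieves $y_t=r_t$ for all $t\ge1$.
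\end{enumerate}
\end{theorem}

\section{Analysis of the Mean-Field Model}
\label{s:analysis}

\subsection{Transfer function and power spectral density}

\begin{proof}[Proof of Proposition~\ref{t:inv}]
Write $\Phi=\mathbf n/d$, where $\mathbf n$ is a vector of real polynomials, and the polynomial $d$ has no zeros in the closed unit disk. Under (R), the greatest common divisor $g$ of the entries of $\mathbf n$ has no zeros there either. B\'ezout's identity gives a polynomial vector $\mathbf p$ with $\mathbf n^\tr\mathbf p=g$. Take $\Psi=d\,\mathbf p/g$.

For the converse, let $g_t$ be the average over the loads of $\E[\nu_{t+1}w_1]$, and put $G(z)=\sum_{t\ge0}g_tz^t$. The entries of $\nu_1,\nu_2,\dots$ are orthonormal, so $\sum|g_t|^2\le1$ and $|G(z)|\le(1-|z|^2)^{-1/2}$. Multiply \eqref{e:rep} by $w_1$, take expectations and average over the loads, to obtain $\Phi(z)^\tr G(z)=\varepsilon$ for $|z|<1$. Hence $|\Phi(z)|\ge|\varepsilon|(1-|z|^2)^{1/2}$. This excludes zeros in the open disk. It excludes zeros on the circle as well, since $\Phi$ is Lipschitz on the closed disk.
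\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cap}(i)]
For a process $Z$, write $Z^{(n)}=n^{-1/2}\sum_{t=1}^nZ_te^{jt\theta}$, and let $\|\cdot\|$ be the $L_2$ norm. Conditional expectation is a contraction and $r$ is $\cG$-measurable, so Proposition~\ref{t:rep} gives
\[
\|(y^N-r)^{(n)}\|\ge\|(y-r)^{(n)}\|\ge\|r^{(n)}\|-\frac1N\sum_{i=1}^N\|(W^i)^{(n)}\| .
\]
Since $\nu$ is white and uncorrelated with functions of $X_0$, each load satisfies
\[
\|W^{(n)}\|^2=O(1/n)+\frac1n\sum_{s=1}^n\Bigl|\sum_{k=0}^{n-s}\phi_ke^{jk\theta}\Bigr|^2\longrightarrow|\Phi(e^{j\theta})|^2 .
\]
Moreover, $\|r^{(n)}\|^2$ is a Fej\'er mean of $S_r$, and converges to $S_r(\theta)$ for almost every $\theta$. Therefore $\liminf_n\|(y^N-r)^{(n)}\|\ge(\sqrt{S_r}-\Gamma)_+$ a.e. Square, integrate over $\theta$, and apply Parseval's identity and Fatou's lemma.
\end{proof}

\subsection{Exact tracking}

\begin{lemma}
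\label{t:delay}
If $\beta=\mart m\le1/(\kappa(1+\tau))$, then RDD is well defined and invisible, and $\bar\nu_t=m_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
If $\beta=0$, the load uses $R_0$ and there is nothing to prove. Otherwise condition on $\Delta=k$. Then $u$ is a martingale difference sequence for $\{\cG_{t-k}\}$, with $|u_t(x,a)|\le\kappa\beta$.

The function $B_t/\pi$ has zero mean under $\pi$ and is bounded by $\kappa\beta$. Since
\[
\mu_t/\pi-1=\sum_{l=0}^{t-1}(P_0^*)^l(B_{t-l}/\pi),
\]
we obtain $\mu_t/\pi\ge1-\kappa\beta\tau\ge\kappa\beta$. Hence \eqref{e:RDD} is nonnegative, and it sums to one because $u_t$ is a tilt.

By induction, the conditional law of $X_t$ given $\cG$ is $\mu_t$. It then follows from \eqref{e:white} that
\[
\E[\nu_t\mid\cG,\Delta=k]=\sum_{x,a}R_0(x,a)\nu(x,a)\bigl[\mu_{t-1}(x)+\pi(x)\nu(x,a)^\tr u_t\bigr]=u_t .
\]
Averaging over the delay gives $\bar\nu_t=\sum_k\Pi_{t-k}m_t=m_t$.

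Finally, fix a path $x_0,\dots,x_t$ of positive nominal probability, with decisions $a_1,\dots,a_t$. Given $\Delta=k$, its probability is the nominal one multiplied by
\[
\E\prod_{s=1}^t\Bigl[1+\frac{\pi(x_{s-1})}{\mu_{s-1}(x_{s-1})}\,u_s(x_{s-1},a_s)\Bigr].
\]
Since $\mu_{s-1}$ is $\cG_{s-1-k}$-measurable, the partial products form a martingale, and the expectation is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:RDD}]
Let $m_t=\sum_{l<t}\psi_lr_{t-l}$. Since $\Pi_{t-k}r_{t-l}=0$ for $l>k$, the sequence $\{\beta_k\}$ for $m$ is bounded by the convolution of $\{|\psi_l|\}$ with the corresponding sequence for $r$. Thus $\mart m\le\|\Psi\|_1\mart r$, and each target $m^c$ satisfies the hypothesis of Lemma~\ref{t:delay}. By \eqref{e:rep} and $\Phi^\tr\Psi=1$, a load of class $c$ has conditional mean power deviation $(\varepsilon_c/\bar\varepsilon)r_t$. Average over the classes and apply \eqref{e:finiteN}.
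\end{proof}

\subsection{Gaussian targets}
\label{s:pfSFD}

Since $\nu$ has identity covariance, the covariance matrix of $(\bar\nu_1,\dots,\bar\nu_n)$ cannot exceed $I$. The next result, which is the core of the paper, shows that for Gaussian targets of small variance there is essentially no other restriction. Stationarity is not needed.

\begin{proposition}
\label{t:SFD}
Let $\{m_t:t\ge1\}$ be an adapted zero-mean Gaussian process in $\R^q$, with $\E|m_t|^2\le v$. Suppose that for each $n$ the covariance matrix $M$ of $(m_1,\dots,m_n)$ satisfies $M\le(1-\delta)I$. If $v\le v_1$, then SFD is well defined and invisible, and
\[
\frac1n\sum_{t=1}^n\E|\bar\nu_t-m_t|^2\le Cv^2\log^4(1/v),\qquad n\ge1 .
\]
The constants $v_1>0$ and $C$ depend only on $\delta$ and the nominal model.
\end{proposition}

\begin{proof}
All constants below depend only on $\delta$ and the nominal model, and $v$ is taken sufficiently small in terms of these. Fix $n$, and write $\|Z\|_n^2=n^{-1}\sum_{t\le n}\E|Z_t|^2$.

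\head{Step 1: the linear filter.} Let $K$ be the strictly lower triangular block matrix defined in \eqref{e:eta}, and put $L=I-K$, so that $L\eta=m$. Then $\E[m\eta^\tr]=ML^{-\tr}$, and by definition the strictly lower block part of this matrix is $K$. So $ML^{-\tr}+L$ is block upper triangular. Multiplying on the right by $L^\tr$ shows that $M+LL^\tr$ is block upper triangular. Being symmetric, it is block diagonal, with blocks
\[
M_{tt}+I+\sum_kK_{tk}K_{tk}^\tr\ \ge\ I .
\]
Consequently $LL^\tr\ge I-M\ge\delta I$, and the operator norm of $L^{-1}$ is at most $\delta^{-1/2}$. The $t$th block row of $K$ is part of the $t$th block row of $ML^{-\tr}$. Using the Frobenius norm and $M^2\le M$,
\begin{equation}
\sum_k\|K_{tk}\|_F^2\le\delta^{-1}\operatorname{trace}(M^2)_{tt}\le v/\delta .
\label{e:rows}
\end{equation}
The formula for the diagonal blocks now gives $LL^\tr\le(1+v+v/\delta)I$. Hence for any process $Z$,
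\begin{equation}
\|LZ\|_n+\|KZ\|_n\le C\|Z\|_n .
\label{e:op}
\end{equation}
The covariance matrix of $\eta$ is $L^{-1}ML^{-\tr}\le\delta^{-1}I$. Together with \eqref{e:eta} and \eqref{e:rows}, this gives $\E|\eta_t|^2\le4v/\delta^2$.

\head{Step 2: saturation and invisibility.} Since $\eta_t$ is Gaussian, there is $C_1\ge1$ such that $b=C_1\sqrt{v\log(1/v)}$ satisfies $\Prob\{|\eta_t|>b\}\le v^4$ for all $t$. Take $\chi$ continuously differentiable and $1$-Lipschitz, with $|\chi|\le2b$, and $\chi(e)=e$ for $|e|\le b$. By the Cauchy--Schwarz inequality,
\begin{equation}
\|\eta-\chi(\eta)\|_n\le Cv^{3/2}.
\label{e:sat}
\end{equation}
We have $|\xi_t|\le4b$, and we may assume that $4\kappa b\le1/2$. Then \eqref{e:SFD} defines a pmf. Since $\E[\xi_t\mid\cF_{t-1}]=0$, it follows from \eqref{e:policy} that $\Prob\{X_t=x'\mid\cF_{t-1}\}=P_0(X_{t-1},x')$. The policy is invisible.

Fix a path $x_0,\dots,x_t$ of positive nominal probability. Along this path $\nu_k$ and $\hat\eta_k$ are constants for $k\le t$. The probability of the path given $\cG$ is its nominal probability multiplied by
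\[
\ell_t=\prod_{k=1}^t\bigl[1+\nu_k^\tr(\chi(\eta_k)-\hat\eta_k)\bigr].
\]
Invisibility gives $\E\ell_t=1$. For any integrable $\cG$-measurable $Z$, Bayes' rule becomes
\begin{equation}
\E[Z\mid X_0=x_0,\dots,X_t=x_t]=\E[Z\ell_t].
\label{e:Bayes}
\end{equation}

\head{Step 3: averaging over the state of the load.} Choose an integer $h$ with $1\le h\le C\log(1/v)$ and $\max_x\|P_0^{h-1}(x,\cdot)-\pi\|_1\le v$. Put
\[
\epsilon=hb^2\le Cv\log^2(1/v),\qquad\rho_t=(I-\nu_t\nu_t^\tr)\xi_t .
\]
We claim that
\begin{equation}
\bigl|\E[\rho_t\mid\cH_{t-h}]\bigr|\le C\epsilon\qquad\text{and}\qquad\|K\rho\|_n\le C\epsilon .
\label{e:rho}
\end{equation}

Apply \eqref{e:Bayes} with $Z=\chi(\eta_t)$. For $k\ge1$,
\[
\E[Z\mid\cF_k]-\E[Z\mid\cF_{k-1}]=\E[Z\xi_k^\tr\mid\cF_{k-1}]\,\nu_k ,
\]
which has norm at most $8\kappa b^2$. For $k\le0$ the left side is zero. Hence $\xi_t$ is within $8\kappa\epsilon$ of $Z-\E[Z\mid\cF_{t-h}]$, a vector that is $\cH_{t-h}$-measurable and has norm at most $4b$.

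Each controlled transition law is within $4\kappa b$ of the nominal one in $\ell_1$ distance. So the law of $(X_{t-1},A_t)$ given $\cH_{t-h}$ is within $4\kappa bh+v$ of $\pi(x)R_0(x,a)$. This remains true for $t<h$, since then $\cH_{t-h}=\cG$, and $X_0\sim\pi$ is independent of $\cG$. By \eqref{e:white}, the matrix $\E[I-\nu_t\nu_t^\tr\mid\cH_{t-h}]$ has norm at most $Chb$. Combining this with the previous paragraph proves the first bound in \eqref{e:rho}.

For the second bound, write
\[
\rho_t=\E[\rho_t\mid\cH_{t-h}]+\sum_{l=0}^{h-1}\omega^l_t,\qquad\omega^l_t=\E[\rho_t\mid\cH_{t-l}]-\E[\rho_t\mid\cH_{t-l-1}].
\]
The first term contributes at most $C\epsilon$ to $\|K\rho\|_n$, by \eqref{e:op}. For fixed $l$, the sequence $\omega^l$ consists of martingale differences bounded by $Cb$. Orthogonality and \eqref{e:rows} give $\E|(K\omega^l)_t|^2\le Cb^2v$. These $h$ terms contribute at most $Chb\sqrt v\le C\epsilon$.

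\head{Step 4: the nonlinear filter is nearly linear.} For a fixed path, $\ell_{t-1}$ is a bounded $C^1$ function of $(\eta_1,\dots,\eta_{t-1})$, with bounded gradient
\[
\nabla_{\eta_k}\ell_{t-1}=\ell_{t-1}\lambda_k,\qquad\lambda_k=\frac{\chi'(\eta_k)^\tr\nu_k}{1+\nu_k^\tr\xi_k}.
\]
Since $K_{tk}=\E[m_t\eta_k^\tr]$, Gaussian integration by parts gives $\E[m_t\ell_{t-1}]=\sum_{k<t}K_{tk}\E[\ell_{t-1}\lambda_k]$. By \eqref{e:Bayes}, this says that $\E[m_t\mid\cF_{t-1}]=\E[(K\lambda)_t\mid\cF_{t-1}]$. Since $\eta=m+K\eta$, we obtain the exact identity
\begin{equation}
\E[\eta_t\mid\cF_{t-1}]=\E\bigl[(K(\eta+\lambda))_t\mid\cF_{t-1}\bigr].
\label{e:Stein}
\end{equation}

Write $Z\approx Z'$ if $\|Z-Z'\|_n\le C\epsilon$. This relation is preserved by $K$, by $L$, and by conditioning each term on any $\sigma$-field. On the event $\{|\eta_k|\le b\}$ we have $\lambda_k=\nu_k-\nu_k\nu_k^\tr\xi_k+O(b^2)$. The complementary event has probability at most $v^4$, and $\lambda_k$ is bounded. Also $\eta\approx\hat\eta+\xi$, by \eqref{e:sat}. Therefore
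\[
\eta+\lambda\approx\hat\eta+\nu+\rho .
\]
Substitute this in \eqref{e:Stein}. The term $(K(\hat\eta+\nu))_t$ is $\cF_{t-1}$-measurable, and $K\rho\approx0$ by \eqref{e:rho}. The left side of \eqref{e:Stein} is $\approx\hat\eta$, again by \eqref{e:sat}. Hence $\hat\eta\approx K(\hat\eta+\nu)$, which is to say $L\hat\eta\approx K\nu$. It follows that
\begin{equation}
L\xi\approx L\eta-L\hat\eta\approx m-K\nu .
\label{e:Lxi}
\end{equation}

\head{Step 5: conclusion.} Let $J(x)=\sum_aR_0(x,a)\nu(x,a)\nu(x,a)^\tr$. By \eqref{e:SFD},
\[
\E[\nu_t\mid\cH_{t-1}]=J(X_{t-1})\xi_t,\qquad\E[\nu_t\nu_t^\tr\mid\cH_{t-1}]=J(X_{t-1})+O(b).
\]
So $\E[\nu_t\mid\cH_{t-1}]=\xi_t-\E[\rho_t\mid\cH_{t-1}]+O(b^2)$. Conditioning on $\cG$ and applying \eqref{e:rho} gives $\bar\nu\approx\E[\xi\mid\cG]$. Now condition \eqref{e:Lxi} on $\cG$, to obtain $L\bar\nu\approx m-K\bar\nu$. Since $L+K=I$, this is $\bar\nu\approx m$. No constant depends on $n$.
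\end{proof}

\subsection{Frequency decomposition in real time}

It remains to construct targets that satisfy the covariance bound in Proposition~\ref{t:SFD}. The best division of the reference among the classes is proportional to $|\Phi_c|$ at each frequency, and this is not a causal operation. The next lemma shows that when the variance is small, causality uses up only an arbitrarily small part of the margin.

For a zero-mean stationary vector process $Z$, define
\[
\|Z\|_*^2=\sup\Bigl\{\E\Bigl(\sum_ta_t^\tr Z_t\Bigr)^2:\ a\text{ finitely supported},\ \sum_t|a_t|^2\le1\Bigr\}.
\]
This is the essential supremum of the operator norm of the spectral density. The norm $\|\cdot\|_*$ obeys the triangle inequality, and the covariance matrix of any finite section of $Z$ is at most $\|Z\|_*^2I$.

\begin{lemma}
\label{t:alloc}
Under the assumptions of Theorem~\ref{t:cap}{\rm(ii)}, with $v$ sufficiently small and $\cG_t=\sigma(r_s:s\le t)$, there are adapted stationary zero-mean Gaussian processes $m^c$ such that
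\[
\sum_c\alpha_c\Phi_c^\tr m^c=r,\qquad\|m^c\|_*\le1-\delta/2,\qquad\E|m^c_t|^2\le Cv .
\]
\end{lemma}

\begin{proof}
On the unit circle define $F_c^\circ=\overline{\Phi_c}/(|\Phi_c|\,\Gamma)$. This function is continuous by (R), and
\[
|F_c^\circ|=1/\Gamma,\qquad\sum_c\alpha_c\Phi_c^\tr F_c^\circ=1 .
\]
Given $\gamma\in(0,1)$, choose $p\ge1$ and trigonometric polynomials $F_c(z)=\sum_{|k|\le p}f_{c,k}z^k$, with real coefficients, that are uniformly within $\gamma$ of $F_c^\circ$. In this proof, constants do not depend on $\gamma$, $p$ or $r$. Define
\[
g^c_t=\E[(F_cr)_t\mid\cG_t],\qquad e^c=F_cr-g^c .
\]
Both have second moment at most $\E|(F_cr)_t|^2\le Cv$. The error $e^c_t$ is $\cG_{t+p}$-measurable and has zero mean given $\cG_t$. Its values at times $p$ or more apart are thus uncorrelated, which gives $\|e^c\|_*^2\le Cpv$.

The part of the reference that is not yet allocated is
\[
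d=r-\sum_c\alpha_c\Phi_c^\tr g^c=\Bigl(1-\sum_c\alpha_c\Phi_c^\tr F_c\Bigr)r+\sum_c\alpha_c\Phi_c^\tr e^c .
\]
The first expression shows that $d$ is adapted, and that $\E d_t^2\le Cv$, since each $\Phi_c$ has summable coefficients. The second shows that $\|d\|_*\le C(\gamma+\sqrt{pv})$, since $S_r\le\max\Gamma^2$.

Set $m^c=g^c+\Psi_cd$. These processes are adapted, stationary and Gaussian, with $\E|m_t^c|^2\le Cv$. They satisfy $\sum_c\alpha_c\Phi_c^\tr m^c=r$ because $\Phi_c^\tr\Psi_c=1$ and $\sum_c\alpha_c=1$. Finally, $|F_c^\circ|\sqrt{S_r}\le1-\delta$, so that
\[
\|m^c\|_*\le\|F_cr\|_*+\|e^c\|_*+\|\Psi_cd\|_*\le1-\delta+C(\gamma+\sqrt{pv}).
\]
Choose $\gamma$ so that $C\gamma\le\delta/4$, which fixes $p$. Then take $v$ so small that $C\sqrt{pv}\le\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cap}(ii) and (iii)]
For (ii), let each load of class $c$ apply SFD to the target $m^c$ of Lemma~\ref{t:alloc}, independently given $\cG$. Proposition~\ref{t:SFD} applies with $\delta/2$ and $Cv$ in place of $\delta$ and $v$. By \eqref{e:rep},
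\[
y_t-r_t=\sum_c\alpha_c\Bigl[\sum_{k<t}\phi_{c,k}^\tr(\bar\nu^c_{t-k}-m^c_{t-k})-\sum_{k\ge t}\phi_{c,k}^\tr m^c_{t-k}\Bigr].
\]
The first sum in the bracket has $\|\cdot\|_n$-norm at most $Cv\log^2(1/v)$, since the $\phi_{c,k}$ are summable. The second tends to zero in $L_2$ as $t\to\infty$. The bound on $\cE$ follows from \eqref{e:finiteN}.

For (iii), let $r'$ be the output of the noncausal filter with frequency response $\min\{1,(1-\delta)\Gamma/\sqrt{S_r}\}$ and input $r$. It can be computed with preview, and it satisfies the hypotheses of (ii). Since
\[
\bigl(\sqrt{S_r}-(1-\delta)\Gamma\bigr)_+\le\bigl(\sqrt{S_r}-\Gamma\bigr)_++\delta\sqrt{S_r},
\]
the $L_2$ norm of $r_t-r_t'$ is at most $\sqrt{\cE^*(r)}+\delta\sqrt v$. Track $r'$ using (ii), and apply the triangle inequality.
\end{proof}

\subsection{Convex order and preview}

Two published results are needed. Let $w$ be a vector of independent fair signs and $g$ a standard Gaussian vector. For a finite set $T\subset\R^n$, write $H_T(x)=\max_{a\in T}a^\tr x$. The constants are universal.
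\begin{enumerate}
\item Talagrand \cite{Tal}: if $\E e^{a^\tr Z}\le e^{|a|^2/2}$ for all $a$, then $\E H_T(Z)\le C\,\E H_T(g)$.
\item Bednorz and Lata\l a \cite[Theorem~1.1]{BL}: there are sets $T_1,T_2$, which may be taken finite, such that $T\subset T_1+T_2$ and $\max_{a\in T_1}\|a\|_1+\E H_{T_2}(g)\le C\,\E H_T(w)$.
\end{enumerate}
The following consequence is obtained by the tensorization argument of Liu \cite{Liu}, as used by van Handel \cite{vH} in the Gaussian case; see also \cite{Rad}. No novelty is claimed for it.

\begin{lemma}
\label{t:cx}
There is a universal constant $C_0$ such that any process with $\sg r\le1$ can be coupled with independent fair signs $\{w_t\}$ so that $r_t=C_0\,\E[w_t\mid r]$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Together, the two results give $\E H_T(Z)\le C_0\,\E H_T(w)$ for every random vector with $\sg Z\le1$, in any dimension. This applies to the concatenation $Z=(r^1,\dots,r^p)$ of independent copies of $(r_1,\dots,r_n)$.

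Let $f(x)=\max_l(a_l^\tr x-d_l)$ be a maximum of finitely many affine functions on $\R^n$. Let $l(x)$ be the first maximizing index, and $\bar d=\E d_{l(r^1)}$. For $\gamma>0$, let $T$ be the nonempty set of vectors $(a_{l_1},\dots,a_{l_p})$ with $\sum_id_{l_i}\le p(\bar d+\gamma)$. With probability tending to one as $p\to\infty$, the indices $l_i=l(r^i)$ satisfy this constraint. Since $r$ is bounded,
\[
p\,[\E f(r^1)+\bar d\,]-o(p)\le\E H_T(Z)\le\E H_T(C_0w)\le p\,[\E f(C_0w^1)+\bar d+\gamma],
\]
where $w^1$ is the first block of $w$. Hence $\E f(r^1)\le\E f(C_0w^1)$. By monotone convergence this holds for every convex $f$.

Strassen's theorem \cite{Strassen} states that this convex ordering is equivalent to the existence of a coupling with $r^1=\E[C_0w^1\mid r^1]$. Let $n\to\infty$ and take a weak limit point of these couplings on the compact product space. The identities $\E[(C_0w_t-r_t)\varphi(r)]=0$, for continuous $\varphi$ depending on finitely many coordinates, pass to the limit.
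\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sg}]
(i) Let $f_k=P_0^k\tU$, and let $s_2$ be the maximum over the classes of $2\sum_k\|f_k\|_\infty$. Clearly $|r_t|\le s_2$. The telescoping sum in the proof of Proposition~\ref{t:rep} expresses $\sum_ta_t\tU(X_t)$ as a sum of martingale differences for the nominal chain. The one at time $s\ge0$ is bounded by $2\sum_k|a_{s+k}|\,\|f_k\|_\infty$, with $a_0=0$. By Young's inequality, the squares of these bounds sum to at most $s_2^2\sum a_t^2$. The Azuma--Hoeffding inequality then gives the required exponential bound for each load. By Jensen's inequality it passes to $y^N$, and then to $y=r$.

(ii) Take $s_1=\bar\varepsilon/C_0$, and apply Lemma~\ref{t:cx} to $r/s_1$. Each load draws a private copy of $w$ from its conditional law given $r$. It then applies RDD with the filtration of $w$ and the target $m_t=\varepsilon_c\sum_{k<t}\psi_{c,k}w_{t-k}$. Since $\mart w=1$, Lemma~\ref{t:delay} applies. The load has its nominal law, and its mean power deviation given $w$ and $\cG$ is $\varepsilon_cw_t$. Therefore $y_t=\bar\varepsilon\,\E[w_t\mid r]=r_t$.
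\end{proof}

\section{Examples}
\label{s:ex}

\subsection{Two-state loads}

Let $\X=\{-1,1\}$ and $\U(x)=x$, and suppose that the load switches with probability $p\in(0,1/2]$ at each step. With $\lambda=1-2p$ we have $\Phi(z)=D\U/(1-\lambda z)$ and $|D\U|^2=1-\lambda^2$. Condition (R) holds, and
\[
\Gamma(\theta)^2=\frac{1-\lambda^2}{|1-\lambda e^{j\theta}|^2}.
\]
Let $r$ be a Gaussian autoregression of order one, with variance $v$ and pole $\varrho\in(\lambda,1)$. The ratio $S_r/\Gamma^2$ is largest at $\theta=0$, so that $\sqrt{S_r}\le\Gamma$ exactly when
\[
v\le v^*=\frac{1-p}{p}\cdot\frac{1-\varrho}{1+\varrho}.
\]
By Theorem~\ref{t:cap}, every invisible policy has error at least $\cE^*(r)>0$ when $v>v^*$. Any fixed fraction of $v^*$ less than one can be tracked with relative mean-field error tending to zero as $\varrho\to1$.

The case $p=1/2$ is the load of Section~\ref{s:qos}. Under the designs of \cite{BM}, its states are conditionally independent given the broadcast. If such a design tracks a stationary reference exactly, the spectral density of each load is $1-v+S_r$. For a narrow-band reference near capacity, this is almost twice the nominal value within the band. Under an invisible policy it equals one at every frequency.

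\subsection{Pools}

The hypotheses used in \cite{BM} to obtain a passive linearization also imply (R).

\begin{proposition}
Suppose that $\X_n$ is a singleton, $P_0^*P_0$ is irreducible, and $\U$ is not constant. Then {\rm(R)} holds.
\end{proposition}

\begin{proof}
For $|z|\le1$, let $f=\sum_kz^kP_0^k\tU$. Then $\pi(f)=0$, $f-zP_0f=\tU$ and $\Phi(z)=Df$. In the absence of nature, $|Df|^2=\langle f,(I-P_0^*P_0)f\rangle_\pi$. If this vanishes, then $f$ is constant by irreducibility. It follows that $f=0$, and so $\tU=0$, a contradiction.
\end{proof}

In the pool model of \cite{BM}, geometric sampling gives $P_0$ a positive diagonal, which makes $P_0^*P_0$ irreducible. All of the results above therefore apply. The capacity curve is the square root of the power spectral density of one uncontrolled pump, and can be estimated from meter data before any control is installed.

\subsection{Thermostatically controlled loads}

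Let $\X_u=\{0,1\}$ and $\U(x)=x_u$, and let $x_n$ be a quantized temperature. Call a state \emph{free} if $0<R_0(x,1)<1$. States at the limits of the dead-band need not be free.

\begin{proposition}
Suppose that $Q_0(x,x_n)>0$ for each $x=(x_u,x_n)$, and that the rows $Q_0(x,\cdot)$ at free states span $\R^{\X_n}$. Then {\rm(R)} holds.
\end{proposition}

\begin{proof}
Define $f$ as in the previous proof, and suppose that $Df=0$. The vector $f(1,\cdot)-f(0,\cdot)$ is annihilated by each free row, so $f(0,\cdot)=f(1,\cdot)=g$ for some $g$. Let $Q^a$ be the transition matrix of the temperature in mode $a$. The equation $f-zP_0f=\tU$ becomes
\[
(I-zQ^a)g=(a-\pi(\U))\mathbf 1,\qquad a=0,1 .
\]
If $z\ne1$, then $I-zQ^a$ is invertible, because $Q^a$ has a positive diagonal. So $g\equiv(a-\pi(\U))/(1-z)$ for both values of $a$, which is impossible. If $z=1$, multiplying by an invariant pmf of $Q^a$ gives $a=\pi(\U)$ for both values of $a$, which is also impossible.
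\end{proof}

For example, take temperatures $\{0,\dots,d\}$ with $d\ge3$. The temperature rises one step with probability $p_+$ when the unit is off, and falls one step with probability $p_-$ when it is on. It is unchanged otherwise, or if the step would leave the range. The unit is switched on at $d$ and off at $0$, and all other states are free. Assume that $p_\pm\in(0,1)$ and $p_++p_-\ne1$. The rows at $(0,1)$ and $(1,2)$ are supported on temperatures $1$ and $2$, with determinant $1-p_+-p_-\ne0$. The row at $(1,1)$ adds temperature $0$, and the rows at $(0,2),\dots,(0,d-1)$ add the rest. So (R) holds.

\section{Conclusions}
\label{s:conc}

Under a rank condition, a population of randomized loads can supply grid service proportional to its size while the law of each load remains exactly nominal. For Gaussian references of small variance, the limit at each frequency is set by the fluctuations that the loads' own decisions already produce.

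The designs are feed-forward, and exact invisibility requires correct models for the load and the reference. RDD needs only linear recursions, but SFD requires an exact nonlinear filter, and the constants in Theorem~\ref{t:cap} have not been made explicit. The effect of model error, the addition of feedback at the BA, and sharp constants for references that are not Gaussian or not small remain to be studied.

\end{document}
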